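# Static Couplings Are the Worst Case for Sampled-Data Steering of Analytic Driftless Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real analytic driftless system with $\ell$ inputs whose vector fields depend on $k$ coupling signals. The signals take values in a compact semialgebraic set, have bounded rate and are measured at the sampling instants. Otherwise they are arbitrary. We prove that, for every rate bound, sampled-data feedback can steer the system to every open target within every connected open region if and only if the Lie algebra rank condition holds under every *static* analytic coupling. This property is generic exactly when $\ell\ge k+2$. Testing only constant couplings is not enough: the frozen-variable stabilization criterion proposed by Tsinias for composite driftless systems fails unless both subsystems are scalar. We prove a corrected criterion for analytic subsystems.

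## 1. Introduction

Lie brackets are the standard tool for stabilizing nonholonomic systems. Under the rank condition, a driftless system admits a smooth time-periodic stabilizer [2]. Bracket conditions on a Lyapunov-like function yield sampled-data stabilizers in many further cases; see [1], [3]–[5]. Robustness has been obtained with respect to small errors in the vector fields [6], [7] and, for the unicycle, with respect to unknown constant parameters [8]. The Chow–Rashevskii theorem has also been extended to nonsmooth fields by means of set-valued brackets [9]. In all these works the vector fields are fixed, even when they are not known exactly.

A subsystem of an interconnection is in a different position, since its vector fields change as the other subsystem moves. Tsinias [1] considers smooth composite systems

$$\dot\xi=\sum_{i=1}^{\ell}u_iF_i(\xi),\qquad F_i=\begin{pmatrix}A_i\\ B_i\end{pmatrix},\qquad \xi=(x,y)\in\mathbb R^n\times\mathbb R^m. \tag{1.1}$$

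He assumes that $F_i(0)=0$ and that there are $\gamma,\Gamma\in K_\infty$, with $\gamma>\Gamma$ on $(0,\infty)$, such that

$$\dim Lie\{A_i(\cdot,y)\}|_x=n\quad\text{for } |y|<\gamma(|x|), \tag{1.2a}$$

$$\dim Lie\{B_i(x,\cdot)\}|_y=m\quad\text{for } |y|>\Gamma(|x|), \tag{1.2b}$$

$$\dim Lie\{F_i\}|_\xi=n+m\quad\text{for } \Gamma(|x|)<|y|<\gamma(|x|). \tag{1.2c}$$

According to [1, Proposition 4], these conditions imply global sampled-data stabilizability. As in a small-gain theorem, (1.2a) and (1.2b) each concern one subsystem alone, with the other state frozen.

However, $y$ is driven by the same inputs as $x$, so it does not stand still during a bracket maneuver. For example, the fields

$$A_1=\partial_1,\qquad A_2=\partial_2+(x_1-w)\partial_3 \tag{1.3}$$

form a nonholonomic integrator for each constant $w$, and yet $x_3$ cannot be moved if $w=x_1$. This leads to the question of the present paper: *which condition on a subsystem alone guarantees that it can be steered, whatever it is coupled to?* We therefore study

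$$\dot x=A(x,w)u=\sum_{i=1}^{\ell}u_iA_i(x,w),\qquad x\in\mathbb R^n,\quad w\in\mathbb R^k, \tag{1.4}$$

where $w(\cdot)$ is any signal of bounded rate. It may be generated by a system of unknown dimension, or by an opponent. We know of no earlier necessary and sufficient bracket condition for this problem.

Section 2 answers the question for analytic $A$: the rank condition must hold after every substitution $w=\eta(x)$, and this is sufficient (Proposition 1). As in Aizerman's problem, constant couplings do not decide the matter, but here static nonlinear ones do. Section 3 shows that the condition is generic precisely when $\ell\ge k+2$ (Proposition 2), and gives a test that uses only first brackets (Proposition 3). Section 4 contains the corrected stabilization criterion for (1.1) (Proposition 4) and determines the dimensions in which the original one is true (Proposition 5).

The proof of Proposition 1 uses two known ideas: the backward construction of winning sets in differential games [10], and the theorem of Bony and Sjöstrand on normals to closed sets ([11], [12, Section 8.5]). The new step is Lemma 3, which extracts an analytic obstruction from an arbitrary closed one.

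*Notation and Definitions:* Smooth means $C^\infty$, analytic means real analytic, and submanifolds are embedded. The class $K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A *move* is a pair $(u,\tau)\in\{\pm e_1,\dots,\pm e_\ell\}\times(0,\sigma]$, meaning that the input $u$ is held for time $\tau$.

**Definition 1.** Let $\Omega\subset\mathbb R^n$ be open and let $Y\subset\mathbb R^k$ be compact and nonempty. System (1.4) is *robustly steerable* on $\Omega\times Y$ if, for all $L,\sigma>0$, every connected open $O\subset\Omega$ and every nonempty open $G\subset O$, a move $(u,\tau)(x,w)$ can be assigned to each point of $(O\setminus G)\times Y$ so that the following holds. For every $x(0)\in O$ and every $L$-Lipschitz $w:[0,\infty)\to Y$, the solution defined by $t_0=0$ and

$$t_{\nu+1}=t_\nu+\tau(x(t_\nu),w(t_\nu)),\qquad u(t)=u(x(t_\nu),w(t_\nu))\ \text{ on } [t_\nu,t_{\nu+1})$$

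remains in $O$ until $x(t_\nu)\in G$ for some $\nu$. Moreover, this $\nu$ is bounded uniformly in $w(\cdot)$ and in $x(0)$ on compact subsets of $O$.

**Definition 2.** A *trap* for $A$ in a set $Q\subset\mathbb R^n\times\mathbb R^k$ is a nonempty smooth submanifold $N\subset\mathbb R^n$ with $0\le\dim N<n$, together with a smooth map $\eta:N\to\mathbb R^k$, such that

$$(x,\eta(x))\in Q,\qquad A_i(x,\eta(x))\in T_xN\qquad (x\in N,\ i=1,\dots,\ell).$$

The trap is *analytic* if $N$ and $\eta$ are analytic.

**Definition 3** ([1]). System (1.1) is *weakly globally asymptotically stabilizable by sampled-data feedback* (SDF-WGAS) if the following holds for every $\sigma>0$. To each $\xi\ne0$ one can assign a time $T(\xi)\in(0,\sigma]$ and a bounded measurable input on $[0,T(\xi)]$ such that, when these inputs are applied successively from the sampled states, the sampling instants tend to infinity and the origin is stable and globally attractive.

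## 2. A General Result

**Proposition 1.** Let $\Omega\subset\mathbb R^n$ be open, let $Y\subset\mathbb R^k$ be nonempty, compact and semialgebraic, and let $A$ be analytic near $\Omega\times Y$. The following are equivalent.

(a) For every open $U\subset\Omega$ and every analytic $\eta:U\to\mathbb R^k$ with values in $Y$, the fields $x\mapsto A_i(x,\eta(x))$ generate a Lie algebra of rank $n$ at every point of $U$.

(b) $A$ has no trap in $\Omega\times Y$.

(c) System (1.4) is robustly steerable on $\Omega\times Y$.

**Remark 1.** Restricting (a) to constant $\eta$ gives the frozen condition used in (1.2a). No bound is placed on the length of the brackets or on the size of the coupling, and the rank of $A$ may vary. The feedback in (c) may depend on $L$. Example 1 below shows that the open target cannot be replaced by a point.

We need three lemmas. For a locally closed set $P\subset\mathbb R^n$, put $\partial P:=P\setminus\operatorname{int}P$. Let $\mathcal N(P)$ be the set of pairs $(x,p)$, with $x\in P$ and $p\ne0$, such that $p=D\psi(x)$ for some smooth $\psi$ whose restriction to $P$ has a local maximum at $x$. The base points of $\mathcal N(P)$ are dense in $\partial P$. To see this, take $z\notin P$ close to a point of $\partial P$ and maximize $-|\cdot-z|^2$ over $P$.

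The first lemma is due to Bony and Sjöstrand. We include a proof along the lines of [12, Section 8.5]. Braces denote the Poisson bracket.

**Lemma 1.** If smooth functions $h,\tilde h$ vanish on $\mathcal N(P)$ near $\rho_0=(x_0,p_0)\in\mathcal N(P)$, then $\{h,\tilde h\}(\rho_0)=0$.

**Proof:** Choose $\psi$ as in the definition, with $\psi(x_0)=0$. For $j=1,2$, solve

$$\partial_t\varphi_j+h(x,D_x\varphi_j)=0,\qquad \varphi_j(0,x)=\psi(x)-j|x-x_0|^2$$

near $(0,x_0)$ by the method of characteristics. Let $(x(t),p(t))$ be the Hamiltonian trajectory of $h$ through $\rho_0$. At $x(t)$, the functions $\varphi_j(t,\cdot)$ have the same value and the same gradient $p(t)$. At $t=0$, the Hessian of their difference is $2I$. Hence, on a small closed ball $\mathcal B$ centered at $x_0$ and for small $|t|$,

$$\varphi_1(t,x)-\varphi_2(t,x)\ge\tfrac12|x-x(t)|^2. \tag{2.1}$$

We take $\mathcal B$ so small that $P\cap\mathcal B$ is compact and $\psi\le0$ on it.

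Let $m_j(t):=\max_{P\cap\mathcal B}\varphi_j(t,\cdot)$. At $t=0$ the only maximizer is $x_0$. So for small $|t|$, every maximizer $z$ gives a point $(z,D_x\varphi_j(t,z))$ of $\mathcal N(P)$ close to $\rho_0$, and therefore $\partial_t\varphi_j(t,z)=0$. The function $m_j$ is Lipschitz, and $s\mapsto m_j(s)-\varphi_j(s,z)$ has a minimum at $s=t$. Thus $m_j'=0$ almost everywhere, and $m_1=m_2=0$.

If $z$ maximizes $\varphi_2(t,\cdot)$, then (2.1) gives $0\ge\varphi_1(t,z)\ge\frac12|z-x(t)|^2$, so $z=x(t)$. It follows that $(x(t),p(t))\in\mathcal N(P)$ for small $|t|$. Differentiating $\tilde h(x(t),p(t))=0$ proves the claim. ∎

A submanifold $M\subset\mathbb R^{2n}$, given locally by independent equations $h_1=\dots=h_c=0$, is *coisotropic* at $\rho$ if all $\{h_a,h_b\}(\rho)$ vanish. This depends only on $T_\rho M$. Open sets and hypersurfaces are coisotropic. The next lemma follows from Jacobi's integration of involutive first order equations.

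**Lemma 2.** Let $M\subset\{(x,p):p\ne0\}$ be an everywhere coisotropic submanifold on which $(x,p)\mapsto x$ is a submersion. Let $\omega:M\to\mathbb R^k$ be smooth, with $(x,\omega(x,p))\in Q$ and $p^TA(x,\omega(x,p))=0$ on $M$. Then for each $(x_0,p_0)\in M$ there is a trap in $Q$ with $x_0\in N$ and $\eta(x_0)=\omega(x_0,p_0)$. It is analytic if $M$ and $\omega$ are.

**Proof:** After permuting coordinates, $M$ is given locally by $h_a:=p_a-g_a(x,p'')=0$ for $a=1,\dots,c$. Here $x=(x',x'')$ and $p=(p',p'')$, with $x',p'\in\mathbb R^c$. The brackets $\{h_a,h_b\}$ vanish on $M$ and do not depend on $p'$, so they vanish identically. The Hamiltonian flows of the $h_a$ therefore commute and preserve $M$.

Apply these flows to the isotropic manifold $M\cap\{x'=x_0',\ p''=p_0''\}$. Since the $x'$-component of the $a$-th Hamiltonian field is $e_a$, the result is a Lagrangian submanifold of $M$ that is locally a graph over $x$. It is thus the graph of $D\varphi$ for some function $\varphi$. Take $N:=\{\varphi=\varphi(x_0)\}$ and $\eta(x):=\omega(x,D\varphi(x))$. ∎

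In what follows, *definable* means globally subanalytic. We use these standard facts (see [13]).

- Definable sets are closed under first order constructions. The restriction of an analytic map to a compact semialgebraic set is definable. Taking closures does not increase dimension.
- A definable family of nonempty sets has a definable selection.
- Let $S$ be a definable set of dimension $e$, with a definable map on it and finitely many definable subsets. After removal of a relatively closed definable set of dimension less than $e$, the set $S$ is a finite union of definable analytic $e$-manifolds, each open in $S$. On each of them the map is analytic, and each is contained in or disjoint from every given subset.

**Lemma 3.** Let $Q\subset\mathbb R^n\times\mathbb R^k$ and $A:Q\to\mathbb R^{n\times\ell}$ be definable. Let $P\subset\mathbb R^n$ be locally closed. Suppose that for each $x\in P$ there is $w$ with $(x,w)\in Q$ and

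$$\operatorname{dist}(x+sA_i(x,w),P)=o(|s|)\quad\text{as } s\to0^{\pm},\qquad i=1,\dots,\ell. \tag{2.2}$$

If $A$ has no analytic trap in $Q$, then $P$ is open.

**Proof:** We argue by induction on $n$, the case $n=0$ being trivial. Write $\mathcal N:=\mathcal N(P)$.

**Step 1: $\partial P$ lies in a closed definable set of dimension less than $n$.**

Define

$$S:=\{(x,p):\ p\neq0,\ \ p^TA(x,w)=0\text{ for some } w \text{ with }(x,w)\in Q\},$$

and let $\omega:S\to\mathbb R^k$ be a definable selection of such $w$. Using (2.2) with both signs of $s$, we get $\mathcal N\subset S$. Hence

$$\mathcal N\subset S'\cup(Z\times\mathbb R^n) \tag{2.3}$$

holds with $S'=S$ and $Z=\emptyset$.

Suppose that (2.3) holds with $S'\subset S$ nonempty and definable, and with $Z$ closed, definable and of dimension less than $n$. We show that $\dim S'$ can be lowered.

Outside a definable set $E$ of smaller dimension, $S'$ is a finite union of definable analytic manifolds $M$, each open in $S'$, on which $\omega$ is analytic. Rank and coisotropy are first order conditions on tangent spaces. After enlarging $E$, we may therefore assume that on each $M$ the projection to $x$ has constant rank, and that $M$ is coisotropic either everywhere or nowhere. There are three cases.

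*Case 1: the rank is less than $n$.* Then the projection of $M$ has dimension less than $n$, and we add its closure to $Z$.

*Case 2: the rank is $n$ and $M$ is coisotropic.* Lemma 2 gives an analytic trap, so this case does not occur.

*Case 3: the rank is $n$ and $M$ is nowhere coisotropic.* Suppose that $\rho=(x,p)\in M\cap\mathcal N$ and $x\notin Z$. Since $Z$ is closed and $M$ is open in $S'$, (2.3) shows that $\mathcal N\subset M$ near $\rho$. The local equations of $M$ then vanish on $\mathcal N$, and by Lemma 1 $M$ is coisotropic at $\rho$. This is a contradiction, so $M\cap\mathcal N\subset Z\times\mathbb R^n$.

Thus (2.3) holds with $E$ in place of $S'$ and with the enlarged $Z$. After finitely many repetitions, $S'$ is empty. Since the base points of $\mathcal N$ are dense in $\partial P$, we obtain $\partial P\subset Z$.

**Step 2: reduction of the dimension.**

Suppose that $\partial P\ne\emptyset$. Choose closed definable sets $Z=Z_{n-1}\supset\dots\supset Z_{-1}=\emptyset$ such that each $Z_d\setminus Z_{d-1}$ is empty or an analytic $d$-manifold. Let $d$ be least with $\partial P\subset Z_d$, and take $x_0\in\partial P\setminus Z_{d-1}$.

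Near $x_0$ we straighten $Z_d$ by an analytic change of coordinates. On a small neighborhood this change is definable, and it preserves all our hypotheses. We may thus assume that $P$ is relatively closed in a ball $O$ centered at $x_0$, and that $\partial P\subset T$, where $T$ is a linear subspace of dimension $d<n$.

The set $P\setminus T$ is a union of components of $O\setminus T$. It is not the union of all of them, since otherwise $P=O$. So either $P\subset T$, or $d=n-1$ and $P$ is a relatively closed half ball.

In both cases, (2.2) at a point of $P':=P\cap T$ forces $A_i(x,w)\in T$ for all $i$. In the second case this uses both signs of $s$. It follows that $P'$ satisfies (2.2) in $T\cong\mathbb R^d$, relative to the definable set

$$Q':=\{(x,w)\in Q:\ x\in T\cap O,\ A_i(x,w)\in T\ \text{for all } i\}.$$

An analytic trap in $Q'$ would be one in $Q$. By induction, $P'$ is open in $T$, and it contains $x_0$. So the projection of $Q'$ has nonempty interior in $T$. A definable selection $\eta$ of $Q'$ is analytic on some nonempty open set $N\subset T$. Then $(N,\eta)$ is an analytic trap in $Q$, a contradiction. ∎

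**Proof of Proposition 1:**

**(c)⇒(b).** Let $(N,\eta)$ be a trap. Choose a small ball $O\subset\Omega$, centered at a point of $N$, such that $N\cap O$ is closed in $O$ and relatively compact in $N$. Put $G:=O\setminus N$, and let $L$ exceed all $|D\eta(x)A_i(x,\eta(x))|$ on $N\cap O$. Start on $N$, and against any feedback use $w(t)=\eta(x(t))$. Extend $w$ as a constant if $x$ leaves $O$ or the sampling instants accumulate. This signal is $L$-Lipschitz, and it keeps $x$ on $N$ as long as $x$ stays in $O$. So (c) fails.

**(b)⇒(a).** Suppose that for some $\eta$ the rank is $d<n$ at some point. By Nagano's theorem [14], a Lie algebra of analytic fields has an integral manifold through each point. A small piece of this $d$-dimensional manifold, together with $\eta$, is a trap.

**(a)⇒(c).** First, there is no analytic trap $(N,\eta)$. Otherwise, with $r$ a local analytic retraction onto $N$, the fields $A_i(x,\eta(r(x)))$ and all their brackets would be tangent to $N$, contrary to (a).

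Fix $L,\sigma,O,G$ and put $X:=O\times Y$. Say that a move $(u,\tau)$ *forces* a set $V\subset X$ from $(x,w)\in X$ if the following holds for every $L$-Lipschitz signal $[0,\tau]\to Y$ starting at $w$: the solution from $x$ exists and stays in $O$ on $[0,\tau]$, and $(x(\tau),w(\tau))\in V$. Define

$$W_0:=G\times Y,\qquad W_{j+1}:=W_j\cup\{z\in X:\text{ some move forces } W_j\text{ from } z\},\qquad W:=\bigcup_jW_j. \tag{2.4}$$

Each $W_j$ is open in $X$. Indeed, suppose that a move forces an open set from $z$, but not from points $z_\nu\to z$. By the Arzelà–Ascoli theorem, a subsequence of the offending signals converges uniformly to a signal admissible from $z$. This contradicts continuous dependence of solutions.

By the same compactness, a move that forces $W$ from $z$ has a compact set of possible endpoints. It therefore forces some $W_j$, and so $z\in W$.

Let $P$ be the projection of $X\setminus W$ to $O$. It is closed in $O$, because $Y$ is compact, and it does not meet $G$. Take $(x,w)\in X\setminus W$. For small $s>0$, all solutions under the move $(\pm e_i,s)$ stay in $O$, but the move does not force $W$. So some admissible signal leads to an endpoint in $X\setminus W$. For that signal,

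$$P\ni x(s)=x\pm sA_i(x,w)+O(s^2),$$

which gives (2.2).

Now apply Lemma 3 to $P\cap\operatorname{int}C$ with $Q=C\times Y$, for each closed cube $C\subset O$. We find that $P$ is open. Since $O$ is connected and $P\neq O$, it follows that $P=\emptyset$, that is, $W=X$.

To each point of $W_{j+1}\setminus W_j$ assign a move that forces $W_j$. The index then decreases at every sample, so $G$ is reached. Each compact subset of $X$ lies in a single $W_j$, which gives the uniform bound. ∎

**Corollary 1.** Let $Y$ be as above, and let $A$ be analytic near $\mathbb R^n\times Y$ with no trap in $(\mathbb R^n\setminus\{0\})\times Y$. For all $L,\sigma>0$ there is a memoryless sampled-data feedback, with piecewise constant inputs $|u|\le1$ and sampling intervals at most $\sigma$, having the following property. For every $x(0)\ne0$ and every $L$-Lipschitz $w:[0,\infty)\to Y$,

$$t_\nu\to\infty,\qquad |x(t)|<2|x(0)|\ \text{ for all } t\ge0,\qquad x(t)\to0.$$

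**Proof:** For $j\in\mathbb Z$, put $O_j:=\{0<|x|<2^j\}$ and $\lambda_j:=\min\{1,2^j\}$. Take the feedback $(u,\tau)$ of Proposition 1 for the data $(L/\lambda_j,\lambda_j\sigma,O_j,O_{j-1})$, treating the two components separately if $n=1$. On $(O_j\setminus O_{j-1})\times Y$ use $(\lambda_ju,\tau/\lambda_j)$.

By time scaling, a solution sampled in $O_j\setminus O_{j-1}$ stays in $O_j$ and is sampled in $O_{j-1}$ after finitely many steps. This gives the bound on $|x(t)|$ and the convergence.

After a sample in $O_j\setminus O_{j-1}$ with $j\le0$, the speed is at most $c2^j$, where $c$ does not depend on $j$. Reaching $O_{j-2}$ then takes time at least $1/(4c)$. Hence $t_\nu\to\infty$. ∎

**Example 1.** Let $n=k=2$, let $Y$ be the unit circle, and take

$$A_1=w,\qquad A_2=(-x_2,x_1)^T,\qquad A_3=x.$$

The fields $A_2,A_3$ span the plane when $x\ne0$, and $A_1$ never vanishes. So there is no trap, and Proposition 1 applies.

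Now use the coupling $w=(\cos\theta,\sin\theta)^T$ with $\dot\theta=u_2$. The function $\phi:=x_2w_1-x_1w_2$ satisfies $\dot\phi=u_3\phi$. If $\phi(0)\neq0$, no locally integrable input brings $x$ to the origin in finite time. Thus, unlike in the Chow–Rashevskii theorem, exact steering can fail.

## 3. The Number of Inputs Needed

Let $\mathcal P_D$ be the space of polynomial maps $\mathbb R^{n+k}\to\mathbb R^{n\times\ell}$ of degree at most $D$. The space $C^\infty$ of all smooth such maps carries the topology of locally uniform convergence of all derivatives.

**Proposition 2.**

(i) Let $\ell\ge k+2$. For each $D\ge n$, every $A\in\mathcal P_D$ outside a proper algebraic subset has no trap in $\mathbb R^{n+k}$. Moreover, for all $A$ in a dense $G_\delta$ subset of $C^\infty$, system (1.4) is robustly steerable on $\mathbb R^n\times Y$ for every compact $Y$.

(ii) Let $\ell\le k+1$. There is a nonempty $C^1$-open set of smooth $A$ that have a trap. If also $\ell<n$ and $D\ge1$, then every $A\in\mathcal P_D$ outside a proper algebraic subset has a trap through almost every point of $\mathbb R^{n+k}$.

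**Remark 2.** The threshold does not depend on $n$. With one coupling signal, three inputs generically suffice in every dimension, while two do not. For $k=0$, one recovers the classical fact that generic pairs of vector fields satisfy the rank condition [15]. The implication (c)⇒(b) above did not use analyticity, so the systems in (ii) fail to be robustly steerable once $Y$ contains the values of $\eta$.

**Proof of Proposition 2:** (i) Suppose that a trap of dimension $d$ passes through a point, which we translate to the origin. Put $c:=n-d\ge1$. After permuting coordinates, $N=\{x''=g(x')\}$ with $x'\in\mathbb R^d$, and $\eta=\eta(x')$, where $g(0)=0$ and $\eta(0)=0$. Splitting the rows of $A$ accordingly, the trap condition reads

$$A''(x',g,\eta)-Dg\,A'(x',g,\eta)=0. \tag{3.1}$$

The $n$-jet at $0$ of the left side depends polynomially on the $n$-jets of $A$ and $\eta$ and on the $(n+1)$-jet of $g$. Put

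$$b:=\binom{n+d}{d},\qquad b':=\binom{n+1+d}{d}=b\,\frac{n+1+d}{n+1}.$$

For fixed $g$ and $\eta$, the vanishing of this jet imposes $\ell cb$ linear conditions on the jet of $A$. They are independent, as one sees by taking $A'=0$ and $A''$ depending on $x'$ only. The jets of $g$ and $\eta$ involve $c(b'-1)+k(b-1)$ parameters. So the possible $n$-jets of $A$ lie in a semialgebraic set of codimension at least

$$\ell cb-c(b'-1)-k(b-1)\ \ge\ c(2b-b')+c+k. \tag{3.2}$$

Here we used $\ell\ge k+2$ and $c\ge1$.

Next, $2b-b'=b(n+1-d)/(n+1)$ is greater than $d$. For $d=0$ it equals $1$. For $d=1$ it equals $n\geq2$. For $2\le d<n$ it is at least $n+2$, because $b\ge\binom{n+2}{2}$. Hence the codimension in (3.2) exceeds $d+c+k=n+k$. There are only finitely many choices of $d$ and of the permutation.

For $D\ge n$, taking the $n$-jet at a given point is a surjective linear map on $\mathcal P_D$. Therefore the pairs consisting of $A\in\mathcal P_D$ and a point at which $A$ has such a jet form a semialgebraic set of dimension less than $\dim\mathcal P_D$. Its projection to $\mathcal P_D$ lies in a proper algebraic set. This proves the first assertion. By polynomial approximation, the trap-free polynomials are dense in $C^\infty$.

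The sets (2.4) make sense for smooth $A$, and $W=X$ yields the required feedback as before. The compactness argument that showed $W_j$ to be open also shows that $\{(A,z):z\in W_j\}$ is open. So for compact $K\subset O$, the condition $K\times Y\subset W$ is open in $A$. By the proof of Proposition 1, every trap-free polynomial satisfies it when $Y$ is a cube.

Intersect these open dense sets over the following countable family of data:

- $L$ and $1/\sigma$ are positive integers, and $Y=[-j,j]^k$ with $j$ a positive integer;
- $G$ is an open rational ball, and $K$ is a closed rational ball;
- $O$ is a connected finite union of open rational balls containing $G$ and $K$.

Membership in $W$ is preserved when $\sigma$, $O$, $G$ are enlarged and $L$, $Y$ are reduced. Hence every $A$ in the intersection satisfies $W=X$ for all data.

(ii) Put $H(x,w,p):=A(x,w)^Tp\in\mathbb R^\ell$. We claim that a trap passes through $(x_0,w_0)$ whenever, at some $(x_0,w_0,p_0)$ with $p_0\ne0$,

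$$H=0,\qquad \operatorname{rank}D_wH\ge\ell-1,\qquad \operatorname{rank}D_{(w,p)}H=\ell. \tag{3.3}$$

If $\operatorname{rank}D_wH=\ell$, solve $H=0$ for $w=\omega(x,p)$ and apply Lemma 2 with $M$ open.

Otherwise, we may assume that the first $\ell-1$ rows of $D_wH$ are independent. Solve the first $\ell-1$ equations for $w=\omega(x,p)$. The remaining equation is $h(x,p):=H_\ell(x,\omega(x,p),p)=0$. Choose $v\in\mathbb R^\ell$ with $v_\ell=1$ and $v^TD_wH=0$ at the given point. Then $h=v^TH(x,\omega,p)$, so at that point $D_ph=v^TD_pH$, which is nonzero by (3.3). Lemma 2 applies to the hypersurface $\{h=0\}$, and the claim follows.

By the implicit function theorem, the existence of a point satisfying (3.3) persists under $C^1$-small perturbations of $A$. For $n\ge2$, such a point is given by $A_1=e_1$, $A_{j+1}=w_je_n$ for $1\le j<\ell$, $w_0=0$ and $p_0=e_n$. For $n=1$, use $A=(w_1,\dots,w_{\ell-1},x)$, whose zero at the origin persists. A common zero of the $A_i$ is a trap.

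Finally, let $\ell<n$. Let $p$ consist of the signed $\ell\times\ell$ minors of the first $\ell+1$ rows of $A$, followed by zeros. Then $H=0$. Condition (3.3) holds as soon as $p\ne0$ and some $(\ell-1)\times(\ell-1)$ minor of $D_wH$ is nonzero. This is the nonvanishing of a polynomial in the $1$-jet of $A$. The polynomial is nontrivial, as shown by $A_1=e_1$ and $A_{j+1}=e_{j+1}+w_je_{\ell+1}$ at $w=0$. So for $A$ outside a proper algebraic subset of $\mathcal P_D$ it is nonzero at the origin, and hence almost everywhere. ∎

Frozen brackets still give a useful test. If $p^TA(x,w)=0$, define

$$\Theta(u,v):=p^T[A(\cdot,w)u,A(\cdot,w)v](x),\qquad E:=\{u\in\mathbb R^\ell:\ p^TD_w(A(x,w)u)=0\}.$$

**Proposition 3.** Let $A$ be smooth. Suppose that for every $(x,w)\in Q$ and every $p\ne0$ with $p^TA(x,w)=0$, the form $\Theta$ does not vanish identically on $E\times E$. Then $A$ has no trap in $Q$. In particular, this holds if all these forms have rank greater than $2k$.

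**Proof:** Given a trap, extend $\eta$ smoothly near a point $x\in N$, and let $p\ne0$ be normal to $N$ at $x$. The fields $X_u:=A(\cdot,\eta(\cdot))u$ are tangent to $N$. So at $x$,

$$0=p^T[X_u,X_v]=\Theta(u,v)+p^TD_w(Av)\,D\eta\,X_u-p^TD_w(Au)\,D\eta\,X_v.$$

For $u,v\in E$ this says that $\Theta(u,v)=0$, contrary to the hypothesis. For the last assertion, note that $E$ has codimension at most $k$. A skew form that vanishes on such a subspace has rank at most $2k$. ∎

**Example 2.** Let $n=2q+1$ and $\ell=2q$, and suppose that the analytic fields $A_i(\cdot,w)$ span a contact distribution for every constant $w$. If $q>k$, the system is robustly steerable on $\mathbb R^n\times Y$ for every compact $Y$, however $A$ depends on $w$.

The inequality is sharp. For $q=k$, the fields

$$A_j=\partial_j,\qquad A_{q+j}=\partial_{q+j}+(x_j-w_j)\partial_n,\qquad j=1,\dots,q,$$

have the trap $N=\{x_n=0\}$ with $\eta_j=x_j$.

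## 4. SDF-WGAS for Composite Systems

We return to (1.1), and allow the subsystems to interact through any number of signals:

$$A_i(\xi)=a_i(x,h(\xi)),\qquad B_i(\xi)=b_i(y,\tilde h(\xi)). \tag{4.1}$$

Here $a$ and $b$ are analytic, while $h:\mathbb R^{n+m}\to\mathbb R^k$ and $\tilde h:\mathbb R^{n+m}\to\mathbb R^{\tilde k}$ are arbitrary smooth maps. We do not require $F_i(0)=0$. Given $\gamma>\Gamma$ in $K_\infty$, the nonzero states split into three sets:

$$X_1:=\{\xi\ne0:|y|\le\Gamma(|x|)\},\qquad X_2:=\{\xi\neq0:|y|\ge\gamma(|x|)\},$$

$$\mathcal C:=\{\xi:\Gamma(|x|)<|y|<\gamma(|x|)\}.$$

**Proposition 4.** Assume (4.1) and (1.2c), together with the following hypotheses.

**H1.** $a$ has no trap in some open set containing $\{(x,h(\xi)):\xi\in X_1\}$.

**H2.** $b$ has no trap in some open set containing $\{(y,\tilde h(\xi)):\xi\in X_2\}$.

Then (1.1) is SDF-WGAS.

**Remark 3.** Take $h(\xi)=y$ and $\tilde h(\xi)=x$. We then obtain the statement of [1, Proposition 4] for analytic fields, provided that (1.2a) and (1.2b) are required for all local analytic substitutions $y=\eta(x)$ and $x=\eta(y)$, respectively, with graphs in the corresponding regions. If $\ell\ge\max\{k,\tilde k\}+2$, then by Proposition 2 generic polynomials $a,b$ of sufficiently high degree satisfy H1 and H2 for all $h$ and $\tilde h$ at once.

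**Proof of Proposition 4:** Put $\beta(r):=2r+\gamma(2r)+\Gamma^{-1}(2r)$. We claim that every $\xi_0\ne0$ can be steered arbitrarily close to the origin by a piecewise constant input, within the set $\{0<|\xi|<\beta(|\xi_0|)\}$.

**Case 1:** $\xi_0\in\mathcal C$. Write $|y_0|=(1-\theta)\Gamma(|x_0|)+\theta\gamma(|x_0|)$ with $0<\theta<1$. The path

$$s\mapsto\Big(sx_0,\ \big((1-\theta)\Gamma(s|x_0|)+\theta\gamma(s|x_0|)\big)\frac{y_0}{|y_0|}\Big),\qquad 0<s\le1,$$

lies in $\mathcal C\cap\{|\xi|\le|\xi_0|\}$ and tends to the origin as $s\to0$. By (1.2c) and the Chow–Rashevskii theorem, every point of this path can be reached within $\mathcal C\cap\{|\xi|<R\}$, for any $R>|\xi_0|$.

**Case 2:** $\xi_0\in X_1$. Let $O$ be the component of $\{0<|x|<2|\xi_0|\}$ that contains $x_0$, and put

$$\mathcal O:=\{\xi:\ x\in O,\ |y|<\gamma(|x|)\}.$$

Let $\mathcal R$ be the set reachable from $\xi_0$ within $\mathcal O$ by piecewise constant inputs. If $\mathcal R$ meets $\mathcal C$, we finish by Case 1 with $R=\beta(|\xi_0|)$.

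Otherwise $\mathcal R\subset X_1$. Let $P$ be the closure in $O$ of the projection of $\mathcal R$. Since $y$ is bounded on $\mathcal R$, each $x\in P$ is the projection of a point $\xi\in X_1\cap\mathcal O$ in the closure of $\mathcal R$. For small positive and negative times, the flow of each $F_i$ from $\xi$ stays in that closure. So (2.2) holds for $a$, with $w=h(\xi)$.

For a closed cube $C\subset O$, the set $\{(x,h(\xi)):\xi\in X_1,\ x\in C\}$ is compact. It is therefore contained in a finite union $Q$ of closed cubes lying in the open set of H1. By Lemma 3, $P\cap\operatorname{int}C$ is open. Thus $P$ is nonempty, open and closed in $O$, and so $P=O$. Hence $\mathcal R$ contains points with $|x|$ arbitrarily small, and at these points $|y|\le\Gamma(|x|)$.

**Case 3:** $\xi_0\in X_2$. Interchange $x$ and $y$, replace $(\Gamma,\gamma)$ by $(\gamma^{-1},\Gamma^{-1})$, and argue as in Case 2.

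This proves the claim. For each $\xi\neq0$, choose such an input that reduces $|\xi|$ by at least one half. Since there is no drift, it can be rescaled to last exactly $T(\xi):=\sigma$. In closed loop,

$$|\xi(t)|\le\beta(2^{-\nu}|\xi(0)|)\qquad\text{for } t\in[\nu\sigma,(\nu+1)\sigma].$$

This gives stability and global attractivity. ∎

Finally, we show that the change of hypotheses was needed.

**Proposition 5.** For $n=m=1$, conditions (1.2a,b,c) imply that the smooth system (1.1) is SDF-WGAS. For every other pair $n,m\ge1$, there is a polynomial system (1.1) with $F_i(0)=0$ that satisfies (1.2a,b,c) and is not globally asymptotically controllable to the origin.

**Proof:** The preceding proof used analyticity, H1 and H2 only to show that $P$ is open. Let $n=1$ and suppose that $P$ is not open. Then $\mathcal N(P)\ne\emptyset$, and (2.2) makes all the $A_i$ vanish at some point of $X_1$. This contradicts (1.2a). The same argument applies to $y$ when $m=1$, which proves the first assertion.

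For the second, we may assume by symmetry that $n\ge2$. Put

$$\psi(\xi):=|\xi|^2\Big((x_1^2+x_2^2-1)^2+\sum_{j\ge3}x_j^2+|y-x_1e_1|^2\Big),$$

and take the $n+m+1$ fields

$$F_0:=-x_2\partial_{x_1}+x_1\partial_{x_2}-x_2\partial_{y_1},\qquad F_j:=\psi\,\partial_{\xi_j}\quad(j=1,\dots,n+m).$$

The zero set of $\psi$ consists of the origin and an ellipse $\mathcal E$, on which $|y|\le|x|=1$. The field $F_0$ is tangent to $\mathcal E$, and the other fields vanish there. So no trajectory starting on $\mathcal E$ ever leaves it.

Take $\Gamma(s)=s$ and $\gamma(s)=2s$. Wherever $\psi\neq0$, the fields $F_j$ span $\mathbb R^{n+m}$. This gives (1.2b), (1.2c), and (1.2a) off $\mathcal E$.

At a point of $\mathcal E$, freeze $y$. Along the orbit $(x_1,x_2)=(\cos\theta,\sin\theta)$ of $A_0$, we have $\psi=(1+y_1^2)(y_1-\cos\theta)^2$. This vanishes at the given point to some finite order $r$. Hence at that point

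$$\operatorname{ad}_{A_0}^{\,r}(\psi\,\partial_{x_j})=(A_0^r\psi)\,\partial_{x_j}\qquad(j=1,\dots,n),$$

with $A_0^r\psi\ne0$. So (1.2a) holds on $\mathcal E$ as well. ∎

**Remark 4.** In the proof given in [1], the step that fails is the passage from (4.36) to (4.37). The error made by freezing $y$ can be as large as the decrease produced by the brackets. Proposition 5 does not affect the other propositions of [1].

Our equivalence is proved for analytic $A$, and Proposition 2 covers generic smooth $A$ when $\ell\ge k+2$. We do not know whether condition (a), imposed on all smooth $\eta$, implies robust steerability for every smooth $A$.
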